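\documentclass{scrartcl}
\usepackage{amsmath,amssymb,amsthm,enumitem,natbib,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\row}{\mathrm{row}}
\DeclareMathOperator{\sd}{sd}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Cellwise robust discriminant analysis for an arbitrary covariance matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two normal groups with a common covariance matrix $\Sigma$ are best separated by Fisher's linear discriminant. This is no longer true when cells of the observation to be classified may have been replaced. The best possible error rate has been determined asymptotically for diagonal $\Sigma$. In this paper, we characterize it for every $\Sigma$ and every dimension, up to a prescribed additive tolerance and a squared logarithmic factor in the amount of contamination. Call a shift of the mean invisible if cellwise contamination can produce it while leaving the data exactly normal. The minimax error rate is then the error rate for clean data after the most harmful invisible shift, and it is reached by a linear discriminant combined with penalized imputation. No condition on eigenvalues, sparsity or signal strength is needed, and a logarithmic factor is unavoidable. The formula becomes explicit for factor models and for graphical models of small treewidth, whereas evaluating it in general is computationally hard. If the variance inflation factors are bounded, a linear program learns a nearly minimax rule from cellwise contaminated training data.
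\end{abstract}

\section{Introduction}
\label{sec:intro}

Linear discriminant analysis is one of the main uses of a precision matrix. An observation $y\in\R^p$ comes from $P_0=\N(\mu_0,\Sigma)$ or from $P_1=\N(\mu_1,\Sigma)$, with equal probabilities. Put $\delta=\mu_1-\mu_0$, $\Theta=\Sigma^{-1}$ and $\|v\|_\Theta^2=v^\top\Theta v$. Fisher's rule uses the sign of $\delta^\top\Theta\{y-(\mu_0+\mu_1)/2\}$. Its error rate
\begin{align}
\label{eq:clean}
\Phi(-\|\delta\|_\Theta/2),
\end{align}
with $\Phi$ the standard normal distribution function, is the smallest possible.

In high dimensions, most observations contain some outlying cells \citep{Alqallaf}. \citet{OC} constructed a precision matrix estimator with a high breakdown point under such cellwise contamination, and suggested plugging it into Fisher's rule. \citet{Aerts} developed this approach further, and \citet{Loh} gave error bounds for estimators of this type. These methods protect against outliers in the training data. But the new observation has outlying cells too, and a single one can decide the outcome of a linear rule. For this reason, \citet{Centofanti} also flag cells of the new observation. The question remains how small the error rate can be made, even if all parameters are known.

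For independent variables, much is known. \citet{Huber} showed that a sum of clipped log-likelihood ratios is minimax when the variables are contaminated independently \citep[see also][]{HS}. The work closest to ours is by \citet{DHP}, who let an opponent replace any $k$ cells of a normal observation. They give upper and lower bounds on the minimax error rate, and prove that these meet asymptotically if $\Sigma$ is diagonal.

Less is known for dependent variables. The minimax error rate can be written as an optimal transport cost \citep{Bhagoji,Pydi}. If the perturbations range over a symmetric convex set, the worst one is a translation and the best rule is linear \citep{Bhagoji}. This does not apply to cellwise contamination, because the convex hull of the vectors with a single nonzero entry is already $\R^p$. Moreover, dependence helps both sides. A replaced cell may be exposed by the other cells, but several replaced cells may conceal each other.

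In this paper, we show that one simple kind of contamination is nearly least favourable for every $\Sigma$. It moves the mean and leaves the data exactly normal with covariance matrix $\Sigma$. Suppose that each cell is replaced with probability at most $\epsilon$, and let $\Delta(\epsilon)$ be the smallest Mahalanobis distance between the groups that such a move can produce. We prove that the minimax error rate $R(\epsilon)$ satisfies
\begin{align*}
\Phi\Big(-\frac12\Delta(\epsilon)\Big)\le R(\epsilon)\le
\Phi\Big(-\frac12\Delta\Big(\frac{C\epsilon\log^2(1/\epsilon)}{\eta}\Big)\Big)+\eta
\end{align*}
for every tolerance $\eta$, where $C$ is an absolute constant. The corresponding result for $k$ replaced cells extends the asymptotic characterization of \citet{DHP} from diagonal to arbitrary covariance matrices.

The contamination models are defined in Section~\ref{sec:def}. Section~\ref{sec:coupling} contains the main tool, a theorem that turns a coupling of two subpopulations into a coupling of two normal distributions. The minimax error rate is derived in Section~\ref{sec:minimax}. Section~\ref{sec:app} applies it to specific covariance structures, and Section~\ref{sec:train} treats contaminated training data. Section~\ref{sec:concl} lists what remains open.

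\section{Discriminant analysis for contaminated data}
\label{sec:def}

Instead of $y$, we observe a random vector $x$. The way in which $x$ is produced may depend on $y$, on the group and on the rule in use. We consider two restrictions.
\begin{itemize}
\item \textit{Column model.} In each group, $\Prob[x_j\ne y_j]\le\epsilon$ for all $j$. This is the population version of the model behind the breakdown point of \citet{OC}, where a limited number of cells in each column is replaced. It contains the independent contamination model of \citet{Alqallaf}.
\item \textit{Row model.} The vectors $x$ and $y$ differ in at most $k$ cells, as in \citet{DHP}.
\end{itemize}
A rule is a Borel function $\phi:\R^p\to[0,1]$, giving the probability of choosing group 1. Its \textit{worst-case error rate} is
\begin{align*}
\tfrac12\sup\E_0[\phi(x)]+\tfrac12\sup\E_1[1-\phi(x)],
\end{align*}
where the suprema run over the permitted contaminations of each group. The infimum over all rules is the \textit{minimax error rate}, denoted by $R_\col(\epsilon)$ and $R_\row(k)$, respectively.

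For any random pair $(x,y)$, let $q(x,y)\in[0,1]^p$ be the vector with entries $\Prob[x_j\neq y_j]$. For $u\in\R^p$, define
\begin{align*}
d_\col(u)=\min\|q(x,y)\|_\infty,\qquad d_\row(u)=\min\|q(x,y)\|_1,
\end{align*}
where the minima are over all pairs with $x\sim\N(0,\Sigma)$ and $y\sim\N(u,\Sigma)$. They are attained, since the couplings of two given distributions form a weakly compact set on which each $q_j$ is lower semicontinuous. Distances of this kind were used for mean estimation by \citet{Liu}.

If $d_\col(u)\le\epsilon$, we call the shift $u$ \textit{invisible} at level $\epsilon$. Contaminated data from $\N(\mu,\Sigma)$ can then have exactly the distribution $\N(\mu+u,\Sigma)$, so that no amount of data reveals the contamination. The distances that remain between the groups are
\begin{align*}
\Delta_\col(\epsilon)=\inf\{\|\delta-u\|_\Theta:d_\col(u)\le\epsilon\},\qquad
\Delta_\row(k)=\inf\{\|\delta-u\|_\Theta:d_\row(u)\le k\}.
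\end{align*}
Both are nonincreasing functions.

Throughout, $\Sigma$ is positive definite, $|\cdot|$ is the Euclidean norm of a vector or tensor, and $\sd(w)=(w^\top\Sigma w)^{1/2}$. For weights $a\in[0,\infty)^p$, we write
\begin{align*}
c_a(x,y)=\sum_{j=1}^pa_j1_{[x_j\ne y_j]}.
\end{align*}
This function is lower semicontinuous and satisfies the triangle inequality.

\section{Couplings of normal distributions}
\label{sec:coupling}

To cause errors, the opponent only has to match some part of group 0 with some part of group 1. These parts can be far from normal. Theorem~\ref{thm:normal} shows that the difference of their means is nevertheless an invisible shift, at a slightly higher level.

Averaging independent copies of the matched pair, and adding common noise, brings both members closer to normality. However, each copy adds differing cells, and the error falls only polynomially in the number of copies. We therefore use few copies with complex weights that cancel the higher cumulants, and reach these weights by extrapolating from real ones. Extrapolation of Hermite expansions is the idea behind the bound on the $K$-convexity constant in \citet[Chapter~2]{Pisier}. Complex weights with vanishing power sums are known from splitting methods \citep{Suzuki}.

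The following lemma collects the standard facts that we need. We write $\gamma=\N(0,I_p)$.

\begin{lemma}
\label{lem:facts}
Let $P$ and $Q$ be probability distributions on $\R^p$.
\begin{enumerate}[label=(\alph*)]
\item If all $a_j>0$, the minimum $W_a(P,Q)$ of $\E c_a(x,y)$ over the couplings of $P$ and $Q$ equals the supremum of $\int f\,dQ-\int f\,dP$ over the Borel functions with $|f(x)-f(y)|\le c_a(x,y)$.
\item Let $F\subset\R^p\times\R^p$ be closed. If every coupling of $P$ and $Q$ gives $F$ probability less than $\eta$, there are compact sets $K_0,K_1$ with $(K_0\times K_1)\cap F=\emptyset$ and $P(K_0^c)+Q(K_1^c)<\eta$.
\item For $g\in L^2(\gamma)$, define symmetric tensors $A_m(g)$ by
\begin{align*}
\int e^{z^\top\xi-|z|^2/2}g(\xi)\,\gamma(d\xi)=\sum_{m\ge0}\langle A_m(g),z^{\otimes m}\rangle.
\end{align*}
Then $\int Gg\,d\gamma=\sum_m m!\langle A_m(G),A_m(g)\rangle$ for $G\in L^2(\gamma)$. The Hermite component $g_m$ of degree $m$ satisfies $\|g_m\|_2=\sqrt{m!}\,|A_m(g)|$, and $\|g_m\|_{1+L}\le L^{m/2}\|g_m\|_2$ for $L\ge1$.
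\item A polynomial $H$ of degree at most $\ell$ satisfies $|H(\mathrm i)|\le e\max_{-\ell\le s\le\ell}|H(s)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) are the theorems of Kantorovich--Rubinstein and of Strassen \citep[Theorems 1.14 and 1.27]{Villani}, the latter combined with inner regularity. Part (c) is the Hermite expansion together with hypercontractivity \citep[Chapters 2--5]{Janson}. For (d), apply the maximum principle on the unit disc to the polynomial $z^\ell H(\ell(z+1/z)/2)$, at the point $z=-\mathrm i\exp(-\operatorname{arsinh}(1/\ell))$.
\end{proof}

\begin{theorem}
\label{thm:normal}
Let $\eta,\beta\in(0,1]$ and $L=\log(e/(\eta\beta))$. Let $(x,y)$ be a random pair whose marginal distributions are at most $P_0/\eta$ and $P_1/\eta$, and put $u=\E(y-x)$. Then there is a pair with $x'\sim\N(0,\Sigma)$ and $y'\sim\N(u,\Sigma)$ such that
\begin{align}
\label{eq:normal}
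\Prob[x'_j\ne y'_j]\le4000L^2\big(\Prob[x_j\ne y_j]+\beta\big)\qquad j=1,\ldots,p.
\end{align}
\end{theorem}

\begin{proof}
Put $q=q(x,y)$, $\ell=\lceil3L\rceil$, $M=e\sqrt L$ and $N=\lceil64M\sqrt\ell\,\rceil$. Fix positive weights $a$ and a function $f$ as in Lemma~\ref{lem:facts}(a). After adding a constant, we have $0\le f\le\|a\|_1$.

\smallskip
\textit{Real weights.} Let $\mathcal T$ be the set of $t\in\R^\ell$ with $\sum_rt_r=1/N$ and $|t|\le1/(4M)$. Take independent copies $(x^1,y^1),\ldots,(x^\ell,y^\ell)$ of $(x,y)$ and an independent $Z\sim\N(0,\Sigma)$. For $t\in\mathcal T$, put
\begin{align*}
x(t)=\sum_{r=1}^\ell t_rx^r+\sqrt{1-|t|^2}\,Z,\qquad y(t)=\sum_{r=1}^\ell t_ry^r+\sqrt{1-|t|^2}\,Z.
\end{align*}
These vectors differ in cell $j$ only if one of the copies does. Hence
\begin{align}
\label{eq:real}
|\E f(y(t))-\E f(x(t))|\le\ell\,a^\top q.
\end{align}

\textit{Polynomial approximation.} The vector $\xi=\Sigma^{-1/2}(x-\mu_0)$ has a density $g\le1/\eta$ with respect to $\gamma$. Since $\int g^{1+1/L}d\gamma\le\eta^{-1/L}\le e$, H\"older's inequality and Lemma~\ref{lem:facts}(c) give $\|g_m\|_2^2=\int gg_m\,d\gamma\le eL^{m/2}\|g_m\|_2$. This is the usual level-$m$ argument \citep[Section 9.5]{ODonnell}. With $A_m=A_m(g)$, we thus have $A_0=1$, $A_1=\E\xi$ and
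\begin{align}
\label{eq:level}
\sqrt{m!}\,|A_m|\le M^m\qquad m\ge0.
\end{align}
Write $S(z)=\E e^{z^\top\xi-|z|^2/2}=\sum_m\langle A_m,z^{\otimes m}\rangle$. The vector $\xi(t)=\Sigma^{-1/2}(x(t)-\mu_0/N)$ has a density of at most $\eta^{-\ell}$ with respect to $\gamma$. By independence, $\E e^{z^\top\xi(t)-|z|^2/2}=\prod_rS(t_rz)$. The tensors of this density are therefore
\begin{align*}
B_m(t)=\sum_{m_1+\cdots+m_\ell=m}t_1^{m_1}\cdots t_\ell^{m_\ell}\operatorname{Sym}(A_{m_1}\otimes\cdots\otimes A_{m_\ell}),
\end{align*}
where the symmetrization $\operatorname{Sym}$ does not increase the norm. For $m>\ell$, the sum has $\binom{\ell+m-1}{m}\le4^m$ terms. By \eqref{eq:level}, the Cauchy--Schwarz inequality and the multinomial theorem,
\begin{align}
\label{eq:tail}
\sqrt{m!}\,|B_m(t)|\le M^m\sum_{m_1+\cdots+m_\ell=m}\Big(\frac{m!}{m_1!\cdots m_\ell!}\Big)^{1/2}\prod_r|t_r|^{m_r}\le(2M|t|)^m\le2^{-m}.
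\end{align}
The function $G(\xi)=f(\mu_0/N+\Sigma^{1/2}\xi)$ does not depend on $t$. So
\begin{align*}
H_0(t)=\sum_{m\le\ell}m!\langle A_m(G),B_m(t)\rangle
\end{align*}
is a polynomial of degree at most $\ell$, defined for all $t\in\mathbb C^\ell$. Since $\|G\|_2\le\|a\|_1$, Lemma~\ref{lem:facts}(c) and \eqref{eq:tail} yield
\begin{align}
\label{eq:approx}
|\E f(x(t))-H_0(t)|\le2^{-\ell}\|a\|_1\qquad t\in\mathcal T.
\end{align}

\textit{Complex weights.} The polynomial $E_\ell(s)=\sum_{m\le\ell}s^m/m!$ has no complex zero with $|s|\le\ell/8$, because there
\begin{align*}
|e^s-E_\ell(s)|\le\frac{|s|^{\ell+1}e^{|s|}}{(\ell+1)!}\le(e/8)^\ell e^{\ell/8}<e^{-\ell/8}\le|e^s|.
\end{align*}
We can therefore write $E_\ell(s/N)=\prod_{r=1}^\ell(1+t_r^*s)$ with $|t_r^*|\le8/(N\ell)$. Comparing the power series of the logarithms gives
\begin{align}
\label{eq:power}
\sum_rt_r^*=1/N,\qquad\sum_r(t_r^*)^m=0\quad\text{for }2\le m\le\ell.
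\end{align}
Consider formal power series in $z$. The part of degree $m$ of $\log\prod_rS(t_r^*z)$ equals that of $\log S(z)$, multiplied by $\sum_r(t_r^*)^m$. By \eqref{eq:power}, $\prod_rS(t_r^*z)$ agrees with $\exp(z^\top A_1/N)$ up to degree $\ell$. Hence $B_m(t^*)=(A_1/N)^{\otimes m}/m!$ for $m\le\ell$. These are the tensors of the density of $\N(A_1/N,I_p)$. For $m>\ell$, the tensors of that density also obey the final bound in \eqref{eq:tail}, since $|A_1|/N\le1/2$. It follows that
\begin{align}
\label{eq:star}
\Big|\int f\,d\N(\E x/N,\Sigma)-H_0(t^*)\Big|\le2^{-\ell}\|a\|_1.
\end{align}
In the same way, we obtain a polynomial $H_1$ for which \eqref{eq:approx} and \eqref{eq:star} hold with $y$ in place of $x$.

\smallskip
\textit{Extrapolation.} Let $t(s)=\operatorname{Re}t^*+s\operatorname{Im}t^*$, so that $t(\mathrm i)=t^*$. For real $s$ with $|s|\le\ell$, the entries of $t(s)$ sum to $1/N$, and $|t(s)|\le2\ell|t^*|\le16\sqrt\ell/N\le1/(4M)$. Thus $t(s)\in\mathcal T$. By \eqref{eq:real} and \eqref{eq:approx}, the polynomial $H_1(t(s))-H_0(t(s))$ is bounded on $[-\ell,\ell]$ by $\ell\,a^\top q+2^{1-\ell}\|a\|_1$. Lemma~\ref{lem:facts}(d) and \eqref{eq:star} give
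\begin{align*}
\int f\,d\N(\E y/N,\Sigma)-\int f\,d\N(\E x/N,\Sigma)
&\le e\ell\,a^\top q+(2e+2)2^{-\ell}\|a\|_1\\
&\le e\ell\sum_ja_j(q_j+\beta).
\end{align*}
By Lemma~\ref{lem:facts}(a) and translation invariance, this bounds $W_a(\N(v,\Sigma),\N(v+u/N,\Sigma))$ for every $v$. We add up $N$ such steps. As $e\ell N\le4e(128e+1)L^2\le4000L^2$, we get
\begin{align}
\label{eq:weighted}
W_a(\N(0,\Sigma),\N(u,\Sigma))\le a^\top q^*,\qquad\text{where }q_j^*=4000L^2(q_j+\beta).
\end{align}

Finally, consider the vectors that are entrywise at least $q(x',y')$ for some coupling of $\N(0,\Sigma)$ and $\N(u,\Sigma)$. They form a convex set, which is closed by weak compactness and lower semicontinuity. If $q^*$ were outside this set, strict separation would give $a\ge0$ with $a^\top q^*<\min\E c_a(x',y')$. This remains true after a small increase of all weights, contradicting \eqref{eq:weighted}. Hence \eqref{eq:normal} holds.
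\end{proof}

\section{Minimax error rate}
\label{sec:minimax}

We can now show that formula \eqref{eq:clean} survives contamination, once $\|\delta\|_\Theta$ is replaced by the distance from $\delta$ to the invisible shifts.

\begin{theorem}
\label{thm:main}
There is an absolute constant $C$ such that for all $p$, $\mu_0$, $\mu_1$, $\Sigma$ and all $\eta\in(0,1)$, the following holds.
\begin{enumerate}[label=(\alph*)]
\item For $0<\epsilon\le1/2$ and $\epsilon'=C\eta^{-1}\epsilon\log^2(1/\epsilon)$,
\begin{align*}
\Phi(-\Delta_\col(\epsilon)/2)\le R_\col(\epsilon)\le\Phi(-\Delta_\col(\epsilon')/2)+\eta.
\end{align*}
\item For $1\le k\le p$ and $k'=Ck\log^2(ep/(k\eta))$,
\begin{align*}
\Phi(-\Delta_\row(\eta k)/2)-\eta\le R_\row(k)\le\Phi(-\Delta_\row(k')/2)+\eta.
\end{align*}
\end{enumerate}
The upper bounds remain true if we only admit a coin toss and rules that compare
\begin{align}
\label{eq:score}
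f(x)=\min_{z\in K}\Big\{w^\top(z-\mu_0)+\sum_{j=1}^pa_j1_{[z_j\ne x_j]}\Big\}
\end{align}
with a threshold, for some $w\in\R^p$, $a\in[0,\infty)^p$ and compact $K\subset\R^p$.
\end{theorem}

The score \eqref{eq:score} is a linear discriminant, evaluated at an imputed version $z$ of the observation. Imputing cell $j$ costs $a_j$.

\begin{proof}
\textit{Lower bounds.} If $d_\col(u)\le\epsilon$, the opponent can turn $P_0$ into $\N(\mu_0+u,\Sigma)$. By \eqref{eq:clean}, every rule then has an error rate of at least $\Phi(-\|\delta-u\|_\Theta/2)$. If $d_\row(u)\le\eta k$, the opponent does the same, but leaves the observation unchanged whenever more than $k$ cells would be needed. By Markov's inequality, this has probability at most $\eta$.

\smallskip
\textit{Choice of $w$ and $a$.} We treat both upper bounds together, with $C=32000$. In case (a), put $\|\cdot\|=\|\cdot\|_\infty$, $b=4\epsilon/\eta$ and $\Delta=\Delta_\col(\epsilon')$. In case (b), put $\|\cdot\|=\|\cdot\|_1$, $b=3k$ and $\Delta=\Delta_\row(k')$. Let $\|\cdot\|_*$ be the dual norm. If $\Delta=0$, a coin toss is good enough, so assume $\Delta>0$. In case (a), this implies $\epsilon'<1$ and hence $b<1$.

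Let $\Pi$ be the convex set of all distributions of pairs $(z,z')$ with marginals at most $P_0/\eta$ and $P_1/\eta$. Suppose that such a pair has $\|q(z,z')\|<b$. We apply Theorem~\ref{thm:normal}, with $\beta=b$ in case (a) and $\beta=k/p$ in case (b). It shows that $u=\E(z'-z)$ has $d_\col(u)\le\epsilon'$ or $d_\row(u)\le k'$, respectively. Therefore $\|\delta-u\|_\Theta\ge\Delta$. In other words, the two convex subsets of $\R^{2p}$
\begin{align*}
\big\{\big(q(z,z'),\,\delta-\E(z'-z)\big):(z,z')\in\Pi\big\}\quad\text{and}\quad\big\{(q,v):\|q_+\|<b,\ \|v\|_\Theta<\Delta\big\}
\end{align*}
are disjoint. Here $q_+$ is the entrywise positive part. Hence there is $(a,w)\ne0$ such that the infimum of $a^\top q+w^\top v$ over the first set is at least its supremum over the second. Since this supremum is finite, $a\ge0$. We obtain
\begin{align}
\label{eq:sep}
\E\big[c_a(z,z')+w^\top(z-\mu_0)-w^\top(z'-\mu_1)\big]\ge b\|a\|_*+\Delta\sd(w)>0\qquad\text{on }\Pi.
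\end{align}

\textit{Choice of $K$.} Fix $\kappa\in(2/3,1)$, put $\theta=\kappa\{b\|a\|_*+\Delta\sd(w)\}$, and consider the closed set
\begin{align*}
F=\{(z,z'):c_a(z,z')+w^\top(z-\mu_0)-w^\top(z'-\mu_1)\le\theta\}.
\end{align*}
Every coupling of $P_0$ and $P_1$ gives $F$ probability less than $\eta$. Otherwise, conditioning on $F$ would produce an element of $\Pi$ that violates \eqref{eq:sep}. Take $K_0$ and $K_1$ from Lemma~\ref{lem:facts}(b), and define $f$ by \eqref{eq:score} with $K=K_0$. The minimum is attained, $f$ is lower semicontinuous, and $|f(x)-f(y)|\le c_a(x,y)$. Moreover,
\begin{align}
\label{eq:linear}
f(y)\le w^\top(y-\mu_0)\quad\text{for }y\in K_0,\qquad f(y)>\theta+w^\top(y-\mu_1)\quad\text{for }y\in K_1.
\end{align}

\textit{Error rate.} Assign $x$ to group 1 if $f(x)>\theta/2$. By \eqref{eq:linear}, an observation of group $i$ can only be misclassified if
\begin{align*}
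y\notin K_i,\qquad\text{or}\quad(-1)^iw^\top(y-\mu_i)>\kappa\Delta\sd(w)/2,\qquad\text{or}\quad c_a(x,y)>\kappa b\|a\|_*/2.
\end{align*}
Averaged over both groups, the first event has probability less than $\eta/2$. The second has probability at most $\Phi(-\kappa\Delta/2)$. In case (a),  $\E c_a(x,y)\le\epsilon\|a\|_*$, so the third has probability at most $\eta/(2\kappa)$. In case (b), it cannot occur, since $c_a(x,y)\le k\|a\|_*$. Letting $\kappa\to1$ gives the upper bounds.
\end{proof}

Theorem~\ref{thm:main} determines the limit of the error rate when the amount of contamination is a power of the dimension. Take any sequence of models with $p\to\infty$, and suppose that $\Delta_\row(p^\alpha)\to\bar\Delta(\alpha)$ for $\alpha\in(0,1)$. Then
\begin{align*}
R_\row(p^\alpha)\to\Phi(-\bar\Delta(\alpha)/2)
\end{align*}
at every point of continuity of $\bar\Delta$.

We still need to know whether the logarithmic factor is an artefact of the proof. The next proposition shows that at least its fourth root is necessary. The example is, up to a factor of two, the `dense' precision matrix from the simulations of \citet{OC}. We will use the function $h(z)=2\Phi(|z|/2)-1$, which is the total variation distance between two normal distributions with a common covariance matrix at Mahalanobis distance $|z|$. It is concave on $[0,\infty)$ with $h(2)>2/3$, so that
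\begin{align}
\label{eq:h}
\min(|z|,2)/3\le h(z)\le\min(|z|/2,1).
\end{align}

\begin{proposition}
\label{prop:log}
Let $\Theta=I_p+\mathbf 1\mathbf 1^\top$, $\omega=(\frac12\log p)^{1/2}$ and $\delta=(\omega/p)\mathbf 1$. As $p\to\infty$, both $R_\row(1)$ and $R_\col(1/p)$ tend to $1/2$, while $\Delta_\row(\omega/6)$ and $\Delta_\col(\omega/(6p))$ tend to infinity.
\end{proposition}

\begin{proof}
In group 0, add $\omega$ to one cell $J$ chosen uniformly at random. The vectors $v_j=\omega e_j-\delta$ are orthogonal to $\mathbf 1$, so $v_j^\top\Theta v_{j'}=\omega^2(1_{[j=j']}-1/p)$. With $J'$ an independent copy of $J$, the $\chi^2$ divergence of the contaminated distribution from $P_1$ is
\begin{align*}
\E\exp(v_J^\top\Theta v_{J'})-1\le e^{\omega^2}/p=p^{-1/2}.
\end{align*}
This proves the first claim.

Now let $d_\row(u)\le\omega/6$ and $\Delta=\|\delta-u\|_\Theta$. Since $\Sigma_{jj}\le1$, comparing the marginal distributions gives $\sum_jh(u_j)\le\omega/6$. If $|u_j|\le2$, then $|u_j|\le3h(u_j)$. If $|u_j|>2$, then $|u_j|\le2(u_j-\delta_j)^2$, because $0\le\delta_j\le1$. Both $|\delta-u|$ and $|\mathbf 1^\top(\delta-u)|$ are at most $\Delta$. Therefore $\omega-\Delta\le\|u\|_1\le\omega/2+2\Delta^2$, which forces $\Delta\to\infty$. The last claim follows from $d_\row\le p\,d_\col$.
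\end{proof}

\section{Applications}
\label{sec:app}

Theorem~\ref{thm:main} reduces the classification problem to finding the invisible shifts. We do this for three families of covariance matrices, without bounding their condition numbers.

Write $\Sigma=\Psi+\Lambda\Lambda^\top$, with $\Psi$ positive definite and $\Lambda\in\R^{p\times r}$. The case $r=0$, $\Psi=\Sigma$ is included. Let $\sigma_j^2=\Psi_{jj}$, and let $V=\max_j\Psi_{jj}(\Psi^{-1})_{jj}$ be the largest variance inflation factor of $\Psi$. Define
\begin{align}
\label{eq:D}
D(\lambda)=\min_{|u_j|\le\lambda\sigma_j}\|\delta-u\|_\Theta=\max_{\sd(w)\le1}\Big\{w^\top\delta-\lambda\sum_j\sigma_j|w_j|\Big\},
\end{align}
where the equality is the minimax theorem. The right-hand side is an $L_1$-penalized discriminant analysis, of the type studied by \citet{Mai}. This duality between bounded perturbations and $L_1$ penalties is familiar from regression \citep{Xu}. For the row model, put
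\begin{align*}
D_\row(k)=\min\Big\{\|\delta-u\|_\Theta:\sum_j\min(1,|u_j|/\sigma_j)\le k\Big\}.
\end{align*}

The graph of $\Theta$ has \textit{treedepth} at most $s$ if the variables can be arranged in a rooted forest with at most $s$ levels, such that every edge joins a variable to one of its ancestors. For a graph of treewidth $\tau$, one can take $s\le(\tau+1)(1+\log_2p)$ \citep{Bodlaender}. Given such a forest, let $T$ be the matrix that maps a centred observation to the standardized residuals of each variable regressed on its ancestors. Put
\begin{align*}
D_T(\lambda)^2=\sum_j(|(T\delta)_j|-\lambda)_+^2.
\end{align*}

\begin{proposition}
\label{prop:explicit}
The following bounds hold.
\begin{enumerate}[label=(\alph*)]
\item If $\lambda=3(r+1)\epsilon\le2$, then $D(\lambda)-\lambda\le\Delta_\col(\epsilon)\le D(2\epsilon/\sqrt V)$. The second inequality holds for all $\epsilon$.
\item If $r=0$, then $D_\row(3k)\le\Delta_\row(k)\le D_\row(k/\sqrt V)$.
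\item If the treedepth is at most $s$ and $3s\epsilon\le2$, then $D_T(3s\epsilon)\le\Delta_\col(\epsilon)\le D_T(2\epsilon/s)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The distributions $\N(v,\Sigma)$ and $\N(v+u_je_j,\Sigma)$ have the same marginal outside cell $j$. Given the other cells, cell $j$ has standard deviation $\Theta_{jj}^{-1/2}\ge\sigma_j/\sqrt V$ under both, and the conditional means differ by $u_j$. A maximal coupling therefore changes only cell $j$, with probability at most $h(\sqrt Vu_j/\sigma_j)$. Doing this for one cell after the other, and using \eqref{eq:h}, gives the upper bounds in (a) and (b). The lower bound in (b) follows from $d_\row(u)\ge\sum_jh(u_j/\sigma_j)$.

For the lower bound in (a), let $d_\col(u)\le\epsilon$, and let $J$ be a set of at most $r+1$ variables. The marginals of $\N(0,\Sigma)$ and $\N(u,\Sigma)$ on $J$ have total variation distance at most $(r+1)\epsilon$. So $v=\Sigma_{JJ}^{-1}u_J$ satisfies $v^\top\Sigma_{JJ}v\le\lambda^2$. With $z=\Lambda_J^\top v$, we have $u_J-\Lambda_Jz=\Psi_{JJ}v$ and $|z|^2+v^\top\Psi_{JJ}v\le\lambda^2$. By the Cauchy--Schwarz inequality, $z$ belongs to the convex sets
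\begin{align*}
\{z\in\R^r:|z|\le\lambda,\ |u_j-(\Lambda z)_j|\le\lambda\sigma_j\}
\end{align*}
for all $j\in J$. Any $r+1$ of these $p$ sets thus intersect, and by Helly's theorem all of them have a common point $z$. As $\|\Lambda z\|_\Theta\le|z|\le\lambda$, we get $\|\delta-u\|_\Theta\ge D(\lambda)-\lambda$.

For (c), order the variables so that ancestors come first. The ancestors of a variable separate it in the graph from the other earlier variables. Hence the residuals are independent, that is, $T\Sigma T^\top=I_p$. Row $j$ of $T$ is supported on $j$ and its ancestors. The same holds for $T^{-1}$, since ancestry is transitive. Applying $T$ or $T^{-1}$ to a pair thus multiplies $\|q\|_\infty$ by at most $s$. For the identity covariance matrix, $d_\col(u)=\max_jh(u_j)$. Together with \eqref{eq:h}, this proves (c).
\end{proof}

Fisher's direction can be far from optimal. Let $\Sigma=I_p$ and $\delta=(b,2\epsilon,\ldots,2\epsilon)^\top$, with $b>0$ and $\epsilon$ fixed. The shift $u=(0,2\epsilon,\ldots,2\epsilon)^\top$ is invisible. Move group 0 by $u$ and group 1 by $-u$. Then Fisher's rule has error rate $\Phi((|u|^2-b^2)/(2|\delta|))$, which tends to one as $p\to\infty$, although the parameters are known and the data are exactly normal. Using only the first variable gives a worst-case error rate of at most $\Phi(-b/2)+\epsilon$.

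One may ask for an efficiently computable formula that covers all $\Sigma$. Under a standard complexity assumption, there is none. We use a result of \citet{Arora}: unless NP is contained in quasi-polynomial time, no polynomial time algorithm approximates the least number of violated equations in a rational linear system within a polylogarithmic factor.

\begin{proposition}
\label{prop:hard}
Fix $c>0$. Unless NP is contained in quasi-polynomial time, no polynomial time algorithm, given rational $\delta$, $\Sigma$ and $k$, distinguishes $R_\row(k)\ge0.49$ from $R_\row(k\log^cp)\le0.01$.
\end{proposition}

\begin{proof}
Let $Az=b$ be a rational system of $p$ equations, of which at least $m$ are violated by every $z$, with $m$ attained. Let $U$ be the column space of $A$. By Cramer's rule, we can compute an integer $H$ with polynomially many digits that has two properties. Some optimal $z$ has $|z|\le H$, and the distance from $b$ to the sum of $U$ and any coordinate subspace is zero or at least $1/H$. Put $\mu_0=0$, $\delta=30pHb$ and $\Sigma=I_p+(3000pH^2)^2AA^\top$.

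If $m\le k$, the opponent adds $u=30pH(b-Az)$ to group 0. Since $\|\delta-u\|_\Theta\le0.01$, we get $R_\row(k)\ge0.49$.

Suppose that $m>2k'$. A clean observation is the sum of $\mu_i$, an element of $U$ and a standard normal vector. The latter has length at most $10\sqrt p$ with probability at least $0.99$. Choose group 0 if $x$ is within $10\sqrt p$ of $U+v$ for some $v$ with at most $k'$ nonzero entries. If $v$ has at most $2k'$ nonzero entries, $\delta$ has distance at least $30p$ from $U+v$. Therefore $R_\row(k')\le0.01$. Running the supposed algorithm for all $k\le p$ would thus approximate $m$ within a factor $2\log^cp$.
\end{proof}

\section{Contaminated training data}
\label{sec:train}

Now the parameters are unknown, and we have $n$ independent training observations from each group. In each group and each column, at most $\epsilon n$ cells are replaced by arbitrary values, possibly after inspection of the data. The new observation follows the column model. We take $r=0$, so that $\sigma_j$, $V$ and $D$ refer to $\Sigma$ itself.

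Fix $\eta\in(0,1/2)$, and put $L^2=\log(8np/\eta)$, $b=\epsilon+n^{-1/2}$ and $\alpha=\eta^2/100$. We propose the following procedure.
\begin{enumerate}[label=(\roman*)]
\item For each variable and group, extend the interval between the sample quartiles on both sides by $2L$ times its length. Let $I_j$ be the smallest interval containing the two resulting intervals for variable $j$, and let $\rho_j$ be its length. Write $\|w\|_\rho=\sum_j\rho_j|w_j|$.
\item Let $\psi$ clip each cell $j$ to $I_j$. Denote the clipped training data by $z_{il}$ and their group means by $\bar z_i$. Put
\begin{align*}
\widehat{\sd}(w)=\frac{\sqrt{\pi/2}}{2n}\sum_{i=0}^1\sum_{l=1}^n|w^\top(z_{il}-\bar z_i)|.
\end{align*}
\item Let $\hat w$ maximize $w^\top(\bar z_1-\bar z_0)$ subject to $\widehat{\sd}(w)\le1+6\alpha$ and $\|w\|_\rho\le\alpha/b$. This is a linear program.
\item If the maximum is at most $\eta/4$, toss a coin. Otherwise, choose group 1 if $\hat w^\top\{\psi(x)-(\bar z_0+\bar z_1)/2\}>0$.
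\end{enumerate}

\begin{theorem}
\label{thm:train}
Suppose that $\lambda=4200L^2b/\eta^2\le1$. With probability at least $1-\eta$ over the training data, the worst-case error rate of this rule is at most
\begin{align*}
\Phi(-D(\lambda)/2)+\eta\le R_\col(\lambda\sqrt V/2)+\eta.
\end{align*}
\end{theorem}

For bounded $V$ and $n\ge\epsilon^{-2}$, the rule is therefore minimax up to $\eta$ and a factor of order $\eta^{-2}\log(np/\eta)$ in the level of contamination. None of $\delta$, $\Sigma$ and $\Theta$ needs to be sparse.

\begin{proof}
The displayed inequality follows from Proposition~\ref{prop:explicit}(a) and the lower bound in Theorem~\ref{thm:main}(a), whose proof applies to every level. It remains to bound the error rate.

The condition $\lambda\le1$ implies $\epsilon\le1/20$ and $n\ge400L^2$. By the Dvoretzky--Kiefer--Wolfowitz inequality \citep{Massart}, with probability at least $1-\eta/4$, all $2p$ contaminated empirical distribution functions are uniformly within $0.1$ of the true ones. Each sample quartile then lies on the correct side of the mean, at a distance between $0.38\sigma_j$ and $1.04\sigma_j$. Consequently,
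\begin{align}
\label{eq:interval}
[\mu_{ij}-1.5L\sigma_j,\ \mu_{ij}+1.5L\sigma_j]\subset I_j,\qquad3L\sigma_j\le\rho_j\le|\delta_j|+11L\sigma_j.
\end{align}
A clean cell leaves the first interval with probability at most $\eta/(8np)$. Except with probability $\eta/4$, no clean training cell does so. The clipped data then differ from the clean data $y_{il}$ only in the replaced cells, and there by at most $\rho_j$. Hence
\begin{align}
\label{eq:replace}
\frac1n\sum_l|w^\top(z_{il}-y_{il})|\le\epsilon\|w\|_\rho\qquad\text{for all }w.
\end{align}

Write $\|w\|_\sigma=\sum_j\sigma_j|w_j|$. For each group, consider
\begin{align*}
\sup_{\|w\|_\sigma\le1}\Big|\frac1n\sum_l|w^\top(y_{il}-\mu_i)|-\sqrt{2/\pi}\,\sd(w)\Big|.
\end{align*}
By symmetrization and contraction, its mean is at most $4\sqrt{2\log(2p)/n}$. Since $\sd(w)\le\|w\|_\sigma$, it is an $n^{-1/2}$-Lipschitz function of the whitened data. By Gaussian concentration, it exceeds $8L/\sqrt n$ with probability at most $e^{-L^2}$ \citep[for these tools, see][]{BLM}. Further, all clean column means of the group are within $2L\sigma_j/\sqrt n$ of $\mu_{ij}$, except with probability $pe^{-2L^2}$. Combining this with \eqref{eq:interval} and \eqref{eq:replace}, we have with probability at least $1-\eta$, for all $w$,
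\begin{align}
\label{eq:uniform}
|w^\top(\bar z_i-\mu_i)|\le b\|w\|_\rho,\qquad|\widehat{\sd}(w)-\sd(w)|\le6b\|w\|_\rho.
\end{align}
We work on this event.

Put $D_0=\min(D(\lambda),3L)$. We claim that some $w^*$ satisfies $\sd(w^*)\le1$, $\|w^*\|_\rho\le42L^2/\lambda=\alpha/b$ and $\delta^\top w^*\ge D_0$. If $|\delta_j|>3L\sigma_j$ for some $j$, take $w^*=3Le_j/\delta_j$, for which $\|w^*\|_\rho\le14L$. Otherwise, $\rho_j\le14L\sigma_j$ for all $j$. The maximizer $w$ in \eqref{eq:D} satisfies $\lambda\|w\|_\sigma\le\delta^\top w$ and $\delta^\top w\ge D(\lambda)$. If $\delta^\top w>3L$, we scale it down until $\delta^\top w=3L$. The resulting vector has the claimed properties.

By \eqref{eq:uniform}, $w^*$ is feasible, so the maximum in (iii) is at least $D_0-2\alpha$. If the coin is tossed, then $D(\lambda)=D_0\le\eta$, and the assertion holds. Otherwise, \eqref{eq:uniform} gives
\begin{align*}
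\sd(\hat w)\le1+12\alpha,\qquad\delta^\top\hat w\ge\max(D_0-4\alpha,\ \eta/4-2\alpha).
\end{align*}
Except with probability $\eta/8$, all clean cells of the new observation lie in the intervals $I_j$. Its score in (iv) then differs from $\hat w^\top\{y-(\mu_0+\mu_1)/2\}$ by at most $\alpha+\sum_j\rho_j|\hat w_j|1_{[x_j\ne y_j]}$. The sum has mean at most $\alpha$, so it exceeds $4\alpha/\eta$ with probability at most $\eta/4$. The remaining margin $m=\delta^\top\hat w/2-\alpha-4\alpha/\eta$ is positive and at least $D_0/2-0.06\eta$. The error probability in either group is thus at most
\begin{align*}
\frac{3\eta}8+\Phi\Big(-\frac m{1+12\alpha}\Big)\le\frac{3\eta}8+\Phi(-m)+3\alpha\le\Phi(-D_0/2)+\frac\eta2.
\end{align*}
Since $\Phi(-1.5L)\le\eta/8$, the proof is complete.
\end{proof}

\section{Conclusions}
\label{sec:concl}

We have characterized the minimax error rate of discriminant analysis under cellwise contamination, for an arbitrary common covariance matrix. Up to the tolerance and factors in Theorem~\ref{thm:main}, the most harmful contamination leaves the data exactly normal. Detecting outlying cells is therefore only part of the task. The discriminant direction must also be changed, so that it does not rely on differences that an invisible shift can imitate. For factor models with bounded idiosyncratic variance inflation and few factors, the resulting error rate is that of an $L_1$-penalized discriminant, with a penalty set by the level of contamination.

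Several questions remain open. The best power of the logarithm in Theorem~\ref{thm:main} lies between $1/2$ and $2$, and we have not determined it. The numerical constants are far too large to guide the tuning of a practical method. Our lower bounds use contamination that depends on the clean observation, so smaller error rates may be possible in the independent contamination model. Finally, we have treated two groups with a common covariance matrix. We do not know whether a nearly least favourable pair can still be chosen normal when the covariance matrices differ.

\end{document}
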